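\documentclass[11pt]{article}
\usepackage{latexsym,amsmath,amssymb}
\newcommand{\xvec}{{\bf x}}
\newcommand{\evec}{{\bf e}}
\newcommand{\qed}{\hfill$\Box$}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Short Proofs of Bounds on the Number of Control Nodes in Regular AND and XOR Boolean Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the general lower bound of Sun, Ching and Akutsu on the number of control nodes of a Boolean network (BN) in which every update function is an AND of $k\geq2$ literals and every node has outdegree $k$. The original proof solves a constrained minimization problem by case analysis. Here the full bound is obtained by counting the literals in the update functions of the uncontrolled nodes and adding two inequalities. The bounds for networks without negations and for $k=2$ are special cases. For XOR-BNs with $n$ nodes, all of indegree and outdegree $k\geq2$, the general upper bound of the same authors is also reproved by a standard zero forcing argument. This gives the stronger bound $\frac{k}{k+1}n$, which is optimal when $k+1$ divides $n$.

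{\bf Keywords:} Boolean networks, controllability, control node set, double counting.
\end{abstract}

\section{Introduction}
Interventions on a gene regulatory network are costly, so one would like to steer the whole network while acting on few genes. Boolean networks (BNs) \cite{kauffman69} are a simple model in which this question can be made precise: how many nodes must receive external signals so that every state can be reached from every other state?

For BNs whose functions are ANDs without negations, Weiss, Margaliot and Even \cite{weiss18} characterized controllability in graph-theoretic terms and showed that minimizing the number of control nodes is NP-hard. Sun, Ching and Akutsu \cite{sun25} then obtained explicit bounds for several classes of BNs in which all indegrees and outdegrees equal $k$. Later work has treated threshold functions and has constructed XOR-BNs that need very few control nodes \cite{fok25,fok26}.

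We take the main theorem of \cite{sun25} to be its Theorem 8, the lower bound $\beta(k)$ for AND-BNs with negation, which contains Theorems 5, 6 and 7 of that paper. The only proof known to us is the original one, and it takes several pages. It divides the nodes into $2(k+1)$ classes, minimizes a weighted sum of the class sizes in $\lfloor k/2\rfloor+1$ cases, and then compares the resulting expressions twice to express the answer as a maximum.

In this paper, we prove the same theorem without the partition, the minimization or the comparisons. We count literals in the functions of the uncontrolled nodes, and one further inequality gives all the terms of $\beta(k)$ at once. The facts about controllability that we use are not new, although we prove them where they are needed. The functions of the uncontrolled nodes take all combinations of values, as stated in \cite[Theorem 4.3]{fok26}. Each of these functions has an input that the others do not read, as observed without negations in \cite[Lemma 1 and Proposition 5]{weiss18} and in \cite{sun25}. No two of them contain opposite literals, as observed in \cite{sun25}. Our contribution is the direct passage from these facts to the bound.

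We also give a short proof of the other principal result of \cite{sun25}, the general upper bound for XOR-BNs (its Theorem 4, which contains its Theorem 1). The results are listed in Table \ref{tab:summary}. No result of earlier work is assumed in the proofs.

\begin{table}[ht]
\centering
\caption{Summary of results, for $n$ nodes and $k\geq2$. The quantity $\beta(k)$ is defined in Theorem \ref{thm:and}.}
\label{tab:summary}
\smallskip
\small
\begin{tabular}{|l|l|c|l|}
\hline
 & Type & Bound & Characteristic\\ \hline
Theorem \ref{thm:and} & $k$-$k$-AND-BN with negation & $\beta(k)$ & General lower bound\\ \hline
Theorem \ref{thm:xor}(a) & $k$-$k$-XOR-BN & $\frac{k}{k+1}n$ & General upper bound\\ \hline
Theorem \ref{thm:xor}(b) & $k$-$k$-XOR-BN, two time steps & $\frac{2k}{2k+1}n$ & General upper bound\\ \hline
Proposition \ref{prop:tight} & $k$-$k$-XOR-BN, $n=(k+1)m$ & $\frac{k}{k+1}n$ & Worst case lower bound\\ \hline
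\end{tabular}
\end{table}

\section{Problem Definition}
We use the model of \cite{sun25}. A BN has nodes $V=\{x_1,\ldots,x_n\}$, which we identify with Boolean variables, and one function $f_i:\{0,1\}^n\to\{0,1\}$ for each node $x_i$. Given $U\subseteq V$, the state $\xvec(t)=[x_1(t),\ldots,x_n(t)]$ evolves by
\begin{eqnarray*}
x_i(t+1) & = & f_i(\xvec(t)) \qquad\qquad\ \ (x_i\notin U),\\
x_i(t+1) & = & f_i(\xvec(t))\oplus u_i(t) \quad\ (x_i\in U),
\end{eqnarray*}
where the signals $u_i(t)\in\{0,1\}$ are chosen freely. The set $U$ is a \emph{control node set} if, for all states $\xvec^0$ and $\xvec^T$, some choice of signals leads from $\xvec(0)=\xvec^0$ to $\xvec(t)=\xvec^T$ for some $t$. Any superset of a control node set is again one, since the additional signals can be kept at 0.

If the variable $x_j$ occurs in $f_i$, then $x_j$ is an \emph{incoming node} of $x_i$ and $x_i$ is an \emph{outgoing node} of $x_j$. The case $i=j$ is allowed. We write $\Gamma^+(x)$ for the set of outgoing nodes of $x$.

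Throughout, $k\geq2$. The prefix ``$k$-$k$'' means that every function has $k$ distinct variables and every variable occurs in exactly $k$ functions. In a \emph{$k$-$k$-AND-BN with negation}, each function is an AND of $k$ literals, where a literal is a variable $x$ or its negation $\overline{x}$. In a \emph{$k$-$k$-XOR-BN}, each function is the XOR of $k$ variables or the negation of such an XOR.

\section{Boolean networks consisting of AND/OR functions of literals}
Consider a $k$-$k$-AND-BN with negation. For each node $x$, let $\mu(x)$ be the smaller of the numbers of occurrences of $x$ and of $\overline{x}$. Thus one of these two literals occurs $\mu(x)$ times and the other occurs $k-\mu(x)\geq\mu(x)$ times. Let $M_j=\{x\in V\mid \mu(x)=j\}$, and for $l\geq1$ put
$$
S_l\;=\;\sum_{x\in V}\min\{\mu(x),\,l-1\}
\;=\;\sum_{j=1}^{l-2}j\,|M_j|+(l-1)\sum_{j=l-1}^{\lfloor k/2\rfloor}|M_j|,
$$
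where empty sums are 0. With the second expression for $S_l$, the following statement is exactly Theorem 8 of \cite{sun25}.

\begin{theorem}\label{thm:and}
Every control node set $U$ of a $k$-$k$-AND-BN with negation satisfies
$$
|U|\;\geq\;\beta(k):=\max_{1\leq l\leq\lfloor k/2\rfloor+1}\frac{(k-l)n+S_l}{2k-l}.
$$
\end{theorem}
(Proof)
Let $r=n-|U|$, and consider only the $r$ functions $f_i$ with $x_i\notin U$. Every state is reachable from a different state, and so has a predecessor. Hence these functions take every combination of values.

Since they can all be 1 at once, no variable occurs in them with both signs. Since any one of them can be 0 while the others are 1, each contains a literal that is in none of the others. Choose one such literal from each function, and let $P$ be the set of the variables of the chosen literals. Then $|P|=r$, and each variable in $P$ occurs in these functions exactly once. Each of the $|U|$ variables $x\notin P$ occurs in them with at most one sign, and so at most $k-\mu(x)$ times. There are $kr$ occurrences in total, so
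\begin{equation}\label{eq:count}
kr\;\leq\; r+k|U|-\sum_{x\notin P}\mu(x).
\end{equation}
In the sum defining $S_l$, bound each term with $x\in P$ by $l-1$ and every other term by $\mu(x)$. This gives
\begin{equation}\label{eq:trunc}
S_l\;\leq\;(l-1)r+\sum_{x\notin P}\mu(x).
\end{equation}
Adding (\ref{eq:count}) and (\ref{eq:trunc}) yields $(k-l)r+S_l\leq k|U|$. Since $r=n-|U|$, this is $(k-l)n+S_l\leq(2k-l)|U|$, as required.
\qed

\begin{remark}
Since $S_1=0$, the term $l=1$ gives $|U|\geq\frac{k-1}{2k-1}n$. For networks without negations, this is Theorem 6 of \cite{sun25}, and its case $k=2$ is Theorem 5. For $k=2$ we have $S_2=|M_1|$, so $\beta(2)=\max(\frac13n,\frac12|M_1|)$, which is Theorem 7 of \cite{sun25}.
\end{remark}

\begin{example}
Consider the 2-2-AND-BN with negation given by
$$
f_1=\overline{x_1}\land\overline{x_3},\qquad
f_2=\overline{x_2}\land x_4,\qquad
f_3=x_1\land x_2,\qquad
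f_4=x_3\land\overline{x_4}.
$$
Here $M_1=V$, so $\beta(2)=2$. The bound is attained by $U=\{x_1,x_2\}$. Indeed, keep $x_2(t)=1$ for $t=1,2,3$, and set $x_1(1)=0$, $x_1(2)=x_4^T$ and $x_1(3)=x_3^T$. Then $x_3(2)=0$, $x_4(3)=0$ and $x_3(3)=x_4^T$, so $x_3(4)=x_3^T$ and $x_4(4)=x_4^T$. The values $x_1(4)$ and $x_2(4)$ are set directly. In the proof above we may take $P=\{x_1,x_3\}$, and (\ref{eq:count}) becomes the equality $4=2+4-2$.

The uncontrolled node $x_4$ has a self-loop, which is impossible without negations. The classes $V_p$ defined in \cite{sun25} leave out such nodes, and so need a small adjustment when negations are present. The proof above covers these nodes as it stands.
\end{example}

\begin{remark}
Theorem \ref{thm:and} also holds when every function is an OR of $k$ literals. The proof uses controllability only to show that the functions $f_i$ with $x_i\notin U$ take every combination of values. This property is unchanged when each $f_i$ is replaced by $\overline{f_i}$. The replacement turns each OR into the AND of the opposite literals and leaves $\mu$ unchanged.
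\end{remark}

\section{Boolean networks consisting of XOR functions}
Theorem 4 of \cite{sun25} states that, if $n=(k^2-k+1)m$ and $k$ divides $m$, then every $k$-$k$-XOR-BN has a control node set of size
\begin{equation}\label{eq:old}
\left[1-\frac{k-1}{k(k^2-k+1)}\right]n.
\end{equation}
Its proof reaches the target at time 2. We recover both facts from one marking procedure.

The method is borrowed from zero forcing, whose connection with linear controllability is well known \cite{burgarth13,monshizadeh14}. Part (a) below is the analogue of the bound $\frac{\Delta}{\Delta+1}n$ on the zero forcing number of a graph of maximum degree $\Delta$ without isolated vertices \cite{amos15}. The procedure builds a directed version of the dominating sequences of \cite{bresar17}. A related greedy selection is used for Leaky-ReLU networks in \cite{sun26}.

Over $\mathbb{F}_2$, the dynamics of an XOR-BN can be written as $\xvec(t+1)=A\xvec(t)+{\bf c}+{\bf u}(t)$, where ${\bf c}$ records the negations and ${\bf u}(t)$ is an arbitrary vector supported on $U$. Writing $\evec_x$ for the unit vector of node $x$, we have $A\evec_x=\sum_{y\in\Gamma^+(x)}\evec_y$. Iterating the recurrence shows that the states reachable at time $t$ from a given state form a translate of
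$$
L_t={\rm span}\{A^h\evec_x\mid x\in U,\ 0\leq h<t\}.
$$
Hence, if $L_t=\mathbb{F}_2^n$, every target is reachable at time $t$ from every initial state. This is Kalman's criterion, which is applied to XOR-BNs in \cite{fok25}.

\begin{theorem}\label{thm:xor}
Every $k$-$k$-XOR-BN with $n$ nodes and $k\geq2$ has
\begin{itemize}
\item[(a)] a control node set of size at most $\frac{k}{k+1}n$;
\item[(b)] a control node set of size at most $\frac{2k}{2k+1}n$ with which every target is reachable at time 2 from every initial state.
\end{itemize}
\end{theorem}
(Proof)
(a) Start with all nodes unmarked. In round $j=1,2,\ldots$, choose an unmarked node $y_j$ and an incoming node $p_j\neq y_j$ of it, which exists because $k\geq2$. Mark $p_j$ and all nodes of $\Gamma^+(p_j)$, including $y_j$. Each round marks at most $k+1$ nodes, so the procedure ends after $s\geq n/(k+1)$ rounds. The nodes $y_1,\ldots,y_s$ are distinct, so $U=V\setminus\{y_1,\ldots,y_s\}$ has size at most $\frac{k}{k+1}n$.

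A node marked in round $j$ is not $y_i$ for any $i>j$. Hence, in the identity
\begin{equation}\label{eq:force}
\evec_{y_j}=A\evec_{p_j}+\sum_{y\in\Gamma^+(p_j)\setminus\{y_j\}}\evec_y,
\end{equation}
every node on the right belongs to $U\cup\{y_1,\ldots,y_{j-1}\}$. We have $\evec_x\in L_1$ for $x\in U$, and $L_j+AL_j\subseteq L_{j+1}$. By induction on $j$, (\ref{eq:force}) gives $\evec_{y_j}\in L_{j+1}$. Thus $L_{s+1}=\mathbb{F}_2^n$.

(b) In round $j$, mark the nodes of $\Gamma^+(y_j)$ as well, so that now $s\geq n/(2k+1)$. If $p_j=y_i$ with $i<j$, then $y_j$ would have been marked in round $i$. Hence $p_j\in U$ and $A\evec_{p_j}\in L_2$. By induction on $j$, (\ref{eq:force}) gives $\evec_{y_j}\in L_2$. Thus $L_2=\mathbb{F}_2^n$.
\qed

\begin{remark}
Both bounds are smaller than (\ref{eq:old}), because
$$
k(k^2-k+1)-(k-1)(2k+1)=k(k-1)(k-2)+1>0.
$$
Adding arbitrary nodes to $U$ therefore gives Theorem 4 of \cite{sun25}, together with its control time 2. For $k=2$, the bound $\frac56n$ becomes $\frac23n$ in (a) and $\frac45n$ in (b).
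\end{remark}

\begin{proposition}\label{prop:tight}
For all $k\geq2$ and $n=(k+1)m$ with $m\geq1$, there is a $k$-$k$-XOR-BN with $n$ nodes in which every control node set has size at least $\frac{k}{k+1}n$.
\end{proposition}
(Proof)
Divide the nodes into $m$ blocks of size $k+1$, and let the function of each node be the XOR of the other $k$ nodes of its block. For $x_i$ and $x_j$ in the same block, we have $f_i\oplus f_j=x_i\oplus x_j$. If two distinct nodes $x_i,x_j$ of a block were both uncontrolled, then $x_i(t)\oplus x_j(t)$ would never change. Hence a control node set contains at least $k$ nodes of each block.
\qed

\section{Conclusion}
This paper proved the lower bound $\beta(k)$ for $k$-$k$-AND-BNs with negation by adding the two inequalities (\ref{eq:count}) and (\ref{eq:trunc}). The maximum in $\beta(k)$ needs no case analysis, because (\ref{eq:trunc}) holds for every $l$. For $k$-$k$-XOR-BNs, a marking procedure gave the general upper bound $\frac{k}{k+1}n$, which is attained whenever $k+1$ divides $n$. We have not determined the optimal general upper bound when the target must be reached at time 2. For $n$ divisible by $k+1$, it lies between $\frac{k}{k+1}n$ and $\frac{2k}{2k+1}n$.

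\end{document}
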